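\documentclass[11pt,a4paper]{amsart}
\usepackage[a4paper,textwidth=160mm,textheight=240mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb,microtype}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\makeatletter
\renewcommand\paragraph{\@startsection{paragraph}{4}{\z@}%
  {-.7\baselineskip}{.3\baselineskip}{\normalfont\bfseries}}
\makeatother

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\NN}{\mathbb N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
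\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\Diff}{\mathbf{Diff}}
\newcommand{\Vect}{\mathbf{Vect}}
\newcommand{\PFam}[1]{\mathfrak P\mathbf{Fam}(#1^{\mathrm{op}})}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\pto}{\rightharpoonup}
\newcommand{\uto}{\rightrightarrows}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\iter}{it}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Iterative CHAD with Lipschitz primitives]{Iterative CHAD with Lipschitz primitives:\\ derivatives along filters of scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lucatelli Nunes, Plotkin and V\'ak\'ar proved that Combinatory Homomorphic Automatic Differentiation (CHAD) is correct at every terminating input of a first-order program with loops, provided that the primitives are differentiable on open sets. We ask how far this hypothesis can be relaxed.

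Our main result is a dichotomy. Take the affine maps with their usual derivatives, together with any primitives that are locally Lipschitz or differentiable on open sets, with arbitrary derivative rules. Either, for every $\eps>0$, CHAD assigns derivative zero at the origin to a loop-free program with $|u(t)-t|\le\eps|t|$ near the origin; or there is one translation-invariant filter of dyadic scales along which the difference quotients of every program, at every terminating input, converge to the derivative that CHAD computes.

Among maps whose rescalings have convergent subsequences, a class that includes these primitives, the maximal semantics of the second kind correspond bijectively to the maximal such filters. They go well beyond differentiability: a Lipschitz primitive may be non-differentiable on any prescribed null subset of the line. Open domains, on the other hand, cannot be given up. A class of partial functions that contains the smooth ones and is closed under the program constructs has a non-trivial structure-preserving container semantics, for some category of fibres, exactly when its members are continuous with open domain.
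\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section*{Introduction}

Reverse-mode automatic differentiation (AD) assembles the derivative of a program from rules supplied for its primitive operations. CHAD \cite{VS22,LV23} organizes this assembly as a structure-preserving functor, and Lucatelli Nunes, Plotkin and V\'ak\'ar \cite{LPV} have extended it to first-order programs with partial operations, tests and loops. Their correctness theorem has no exceptional points: wherever a program terminates, its transform returns the transposed derivative. The hypothesis is that each primitive is differentiable on an open set. They expect the argument to tolerate primitives with singularities, and defer the question \cite[Sections~2.4 and~3]{LPV}. We study which singularities it tolerates.

\paragraph{From differentiable to singular primitives}
The classical obstacle is the \emph{if-problem} \cite{BF94}. The program
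\[
\mathbf{if}\ t=0\ \mathbf{then}\ 0\ \mathbf{else}\ t
\]
computes the identity, yet AD assigns it derivative $0$ at the origin. The absolute value causes the same failure, whatever rule it is given at its kink (Example~\ref{ex:abs}). One might guess that every point of non-differentiability does so.

Consider, however, the Lipschitz function
\[
w(t)=t\,\sin\log\log(1/|t|),\qquad w(0)=0,\qquad |t|<1/e,
\]
and declare its derivative at $0$ to be some number $\lambda$. No if-problem appears, for any $\lambda$. Programs computing the same function receive the same derivative, and this is the classical derivative wherever that exists. The reason is that $w$ is almost linear at each small scale, although its slope drifts between $-1$ and $1$ as the scale changes. For $|\lambda|\le1$, the computed derivatives describe what programs do at the scales where that slope is close to $\lambda$. For $|\lambda|>1$ there are no such scales, and the computed derivatives are consistent but misleading.

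A weak requirement separates the two cases. Call a library of primitives and rules \emph{reliable} if there is an $\eps>0$ such that no loop-free program satisfying
\[
|u(t)-t|\le\eps|t|\quad\text{near }t=0
\]
is assigned derivative zero at the origin. This only excludes arbitrarily good approximations to the if-problem. It does not ask that equal functions receive equal derivatives.

\paragraph{Derivatives along scales}
A continuous function $f$ has derivative $L$ at $x$ precisely when
\[
2^k\sup_{|h|\le2^{-k}}|f(x+h)-f(x)-Lh|\longrightarrow0\qquad(k\to\infty).
\]
The proof of the chain rule uses little about this limit. It must be possible to intersect finitely many sets of good indices, and to shift $k$ by a constant, since an inner function may stretch its argument. We can therefore take the limit along any translation-invariant filter $\cF$ that tends to infinity. The resulting \emph{$\cF$-derivative} preserves products, variants and iteration, and CHAD is correct for it.

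\paragraph{The dichotomy}
Our main theorem is the converse. It applies to \emph{tempered} primitives, meaning continuous maps with open domain whose rescalings at each point have convergent subsequences. Locally Lipschitz maps and differentiable maps on open sets are tempered.
\begin{quote}\itshape
A library of tempered primitives, containing the affine maps with their usual derivatives, is reliable if and only if there is one such filter $\cF$ for which CHAD computes the $\cF$-derivative of every program at every point of its domain.
\end{quote}
A condition on loop-free programs of one variable thus forces all programs to be linear to first order at a common family of scales. That family depends neither on the program nor on the point.

The substance of the proof is a construction of bad programs. Suppose that a rule is wrong by a definite amount at every small scale. The error may have a different shape at each scale, so there need be no identity, such as $|{-t}|=|t|$, to exploit. Averages and differences of calls to the primitive let us measure the error at the current scale and multiply by that measurement. We use this to square the measurements and then to invert their sum. The outcome is a program close to the identity whose computed derivative vanishes.

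\paragraph{Contributions}
We prove the following.
\begin{itemize}
\item A class of partial functions containing the smooth ones and closed under the program constructs has a non-trivial container semantics exactly when its members are continuous with open domain (Theorem~\ref{thm:open}).
\item Every scale filter gives a structure-preserving extension of the CHAD-derivative (Theorem~\ref{thm:model}), and every reliable library of tempered primitives computes one of them (Theorem~\ref{thm:main}).
\item A set of tempered functions can be given reliable rules exactly when any finitely many of them, at any chosen points, become linear along a common sequence of scales. Tensoring the cotangent spaces with an arbitrary vector space admits no further functions (Theorem~\ref{thm:criterion}).
\item The maximal reliable extensions by tempered maps correspond to the maximal scale filters. There are $2^{2^{\aleph_0}}$ of them (Theorem~\ref{thm:classification}).
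\item For every null set $Z\subseteq\RR$, some reliable library contains a Lipschitz function that is differentiable at no point of $Z$. No larger sets occur for tempered primitives (Theorem~\ref{thm:null}).
\item In the dichotomy, $\eps$ cannot be taken to be zero, and temperedness cannot be replaced by a pointwise Lipschitz bound (Propositions~\ref{prop:slow} and~\ref{prop:spikes}).
\end{itemize}

\paragraph{Conventions and outline}
Differentiable means Fr\'echet differentiable, with no continuity assumption on the derivative, and smooth means $C^\infty$. We write $f:M\pto N$ for a partial function. A formula asserted near a point includes the assertion that its terms are defined there. Linear derivatives are mostly written in the forward direction; CHAD returns their transposes.

Part~\ref{part:one} recalls iterative CHAD in a form that assumes nothing about the primitives, and treats open domains. Part~\ref{part:two} develops derivatives along filters and proves the approximation theorem behind the lower bound. Part~\ref{part:three} derives the dichotomy and the classification, and gives the examples. Earlier work is discussed in Section~\ref{sec:related}.

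\part{Iterative CHAD with arbitrary primitives}\label{part:one}

Differentiability enters the specification of CHAD, but the transformation itself needs only a linear rule for each primitive. We first describe what it computes from arbitrary rules. We then show that a non-trivial specification by a structure-preserving functor on functions already requires continuity and open domains.

\section{Programs and their computed derivatives}\label{sec:programs}

\subsection{The four operations}
A \emph{space} is a finite disjoint union of Euclidean spaces. Spaces are closed under finite products and sums, and they interpret the source types of \cite{LPV}. For a point $x$ of a space, $T_x$ denotes the vector space underlying its component.

We combine partial functions between spaces by \emph{composition}, by \emph{pairing} $\langle f,g\rangle$, which is defined on $\dom f\cap\dom g$, by \emph{cotupling} $[f_1,\dots,f_s]$, and by \emph{iteration}. For $f:M\pto N\sqcup M$, the function $\iter f:M\pto N$ sends $x_0$ to $y$ if there is a \emph{trace} $x_0,\dots,x_r$ with $f(x_i)=\iota_2x_{i+1}$ for $i<r$ and $f(x_r)=\iota_1y$. It is undefined otherwise. The \emph{chain rules} for the four operations are
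\begin{equation}\label{eq:chain}
\begin{aligned}
D(g\circ f)(x)&=Dg(f(x))\circ Df(x),&
D\langle f,g\rangle(x)&=\langle Df(x),Dg(x)\rangle,\\
D[f_1,\dots,f_s](\iota_ix)&=Df_i(x),&
D(\iter f)(x_0)&=Df(x_r)\circ\dots\circ Df(x_0).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:local}
Let $f:M\pto N\sqcup M$ be continuous with open domain, and let $x_0,\dots,x_r$ be a trace. Near $x_0$, the function $\iter f$ is the composite of $r+1$ copies of $f$, with the tags $\iota_1,\iota_2$ removed. Consequently, continuous maps with open domain are closed under the four operations.
\end{lemma}
\begin{proof}
Let $U_r$ be the set of points with a trace of $r+1$ states. Then $U_0=f^{-1}(\iota_1N)$ and $U_{r+1}=f^{-1}(\iota_2U_r)$, so each $U_r$ is open. On $U_r$, the loop is the stated composite. Closure under the other three operations is immediate.
\end{proof}

\subsection{Libraries}
\begin{definition}
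A \emph{library} is a set of \emph{primitives}. A primitive is a partial function $f$ from a Euclidean space to a space, with a \emph{rule}: an arbitrary linear map $df(x):T_x\to T_{f(x)}$ for each $x\in\dom f$. We require every library to contain all affine maps from a Euclidean space into a component of a space, with their usual derivatives.

A \emph{program} $p$ is a formal expression built from primitives by the four operations. It is \emph{loop-free} if it does not use iteration. It denotes a partial function $\sem p$. Its \emph{computed derivative} $dp(x)$, for $x\in\dom\sem p$, is defined from the rules by \eqref{eq:chain}. We write $p(x)$ for $\sem p(x)$.
\end{definition}

Projections, injections and distributivity maps are affine on each component, so they are denoted by programs. The source language of \cite[Section~5]{LPV} is a term syntax for these expressions. Its target is interpreted in $\PFam\Vect$, whose objects are sets with a vector space at each point. A morphism is a partial function with a backward linear map at each point of its domain. The interpreted CHAD transformation is the structure-preserving functor determined by the primitives \cite[Section~7]{LPV}. In our notation, it sends $p$ to
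\[
x\longmapsto\bigl(p(x),\,dp(x)^{\mathsf T}\bigr).
\]
This description is all that we need from \cite{LPV}. The correctness theorem there says that $dp$ is the derivative of $\sem p$ when all primitives are differentiable with open domain and all rules are correct.

\begin{definition}\label{def:reliable}
A library is \emph{reliable} if, for some $\eps>0$, every loop-free program $u:\RR\pto\RR$ with $|u(t)-t|\le\eps|t|$ near $0$ has $du(0)\ne0$.
\end{definition}

\subsection{Concrete models}
\begin{definition}
A \emph{concrete model} is a class $\cC$ of partial functions between spaces that contains the smooth maps with open domain and is closed under the four operations.

An \emph{extension of the CHAD-derivative} is a concrete model containing the differentiable maps with open domain, together with linear maps $Df(x):T_x\to T_{f(x)}$ for $f\in\cC$ and $x\in\dom f$. These must satisfy \eqref{eq:chain} and be the usual derivatives when $f$ is differentiable with open domain. The extension is \emph{reliable} if the condition of Definition~\ref{def:reliable} holds for the functions $u\in\cC$, with $D$ in place of $d$.
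\end{definition}

With its total members as values, a concrete model is an iterative Freyd category in the sense of \cite{LPV}. The chain rules then say that $f\mapsto(f,Df^{\mathsf T})$ is an iterative Freyd category morphism into $\PFam\Vect$. This is the property on which the correctness proof of \cite{LPV} rests.

\begin{example}\label{ex:abs}
The following type of obstruction is well known \cite{KL18,BP20}. Give the absolute value the rule $\lambda$ at $0$. The programs
\[
|t|-|{-t}|\qquad\text{and}\qquad \bigl||t|+t\bigr|-(|t|+t)
\]
both denote zero. Their computed derivatives at $0$ are $2\lambda$ and $\lambda^2-1$, which cannot both vanish. Hence no extension contains the absolute value. Subtracting a suitable multiple of one of these programs from $t$ gives a program for the identity with computed derivative $0$ at the origin.
\end{example}

\section{The open domain structure is forced}\label{sec:open}

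Following Abadi and Plotkin \cite{AP20}, the semantics of \cite{LPV} leaves a test undefined on its boundary. One might hope to avoid this by replacing cotangent spaces with richer objects. We therefore allow the fibres of the containers to lie in any category with finite coproducts.

\begin{definition}
Let $\cK$ be a category with finite coproducts. A \emph{container semantics} of a concrete model $\cC$ in $\cK$ assigns an object $X(x)$ to each point of each space, and a morphism $f_x^*:X(f(x))\to X(x)$ to each $f\in\cC$ and $x\in\dom f$, such that:
\begin{enumerate}[(a)]
\item $\id_x^*=\id$ and $(g\circ f)_x^*=f_x^*\circ g_{f(x)}^*$;
\item the object at the point of $\RR^0$ is initial, the projections exhibit $X(x,y)$ as a coproduct of $X(x)$ and $X(y)$, and $\langle f,g\rangle_x^*=[f_x^*,g_x^*]$;
\item the backward map of each injection is invertible and, using it to identify $X(\iota_ix)$ with $X(x)$, we have $(\iter f)_{x_0}^*=f_{x_0}^*\circ\dots\circ f_{x_r}^*$ along a trace.
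\end{enumerate}
It is \emph{trivial} if every $X(x)$ is initial.
\end{definition}

These conditions spell out a structure-preserving functor $\cC\to\PFam\cK$ that leaves primal computations unchanged.

\begin{theorem}\label{thm:open}
A concrete model has a non-trivial container semantics, in some category $\cK$, if and only if all its members are continuous with open domain.
\end{theorem}
\begin{proof}
Suppose first that they are. Take $\cK=\mathbf{Set}^{\mathrm{op}}$, and let $X(x)$ be the set of sequences converging to $x$, modulo eventual equality. Functions act by postcomposition. Conditions (a) and (b) are immediate, and (c) follows from Lemma~\ref{lem:local}. At $0\in\RR$ this set is not a singleton, so the semantics is non-trivial.

For the converse, fix a container semantics of $\cC$. Call $U$ a \emph{domain} if $U=\dom g$ for some $g\in\cC$. The partial identity on $U$ is then $e_U=\pi_1\circ\langle\id,g\rangle\in\cC$. By (a) and (b),
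\begin{equation}\label{eq:restriction}
(e_U)_x^*=[\id,g_x^*]\circ\pi_1^*=\id\qquad(x\in U).
\end{equation}
Open sets are domains. Composition with partial identities shows that domains are closed under finite intersections and under preimages by members of $\cC$.

Suppose that some $f\in\cC$ is discontinuous or has non-open domain. Then the preimage under $f$ of some open set is a domain that is not open. Pulling back along an affine map, we obtain a domain $U\subseteq\RR^n$ that contains $0$ but is not a neighbourhood of $0$. Choose $x_k\notin U$ with $|x_k|\le2^{-k^2}$, for $k\ge0$.

Let $b$ be a smooth function supported in $\{1/2<|t|<2\}$ and equal to $1$ on $\{2^{-1/2}\le|t|\le2^{1/2}\}$. Define
\[
\gamma_i(t)=\sum_{k\ge0,\ k\equiv i\ (\mathrm{mod}\ 2)}b(2^kt)\,x_k\qquad(i=0,1).
\]
The $r$-th derivative of the $k$-th term is $O(2^{kr-k^2})$, so both curves are smooth. Both vanish at $0$, and the terms of each sum have disjoint supports. If $0<|t|<1$, then $b(2^kt)=1$ for some $k\ge0$. The curve of the same parity as $k$ then takes the value $x_k\notin U$ at $t$. Therefore
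\[
\{0\}=(-1,1)\cap\gamma_0^{-1}(U)\cap\gamma_1^{-1}(U)
\]
is a domain in $\RR$.

The partial identity $e_{\{0\}}$ factors through $\RR^0$ in $\cC$. By \eqref{eq:restriction}, the object at $0\in\RR$ is a retract of an initial object, and so is initial. Translations are isomorphisms, so the same holds at every point of $\RR$. Conditions (b) and (c) extend this to every space. The semantics is trivial.
\end{proof}

In particular, a concrete model containing a total comparison of real numbers has only trivial container semantics. From now on, all primitives will be continuous with open domain.

\part{Derivatives along filters of scales}\label{part:two}

We next examine a function by magnifying it around a point. Section~\ref{sec:filters} shows that linear limits of these magnifications, taken along a suitable filter, give an extension of the CHAD-derivative. Section~\ref{sec:approx} shows what can be built from a tempered function when zero is not among the limits.

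\section{Scale filters: concrete semantics}\label{sec:filters}

\subsection{Rescalings and tangents}
Let $f$ be continuous with open domain, and let $x\in\dom f$. Its \emph{rescalings} at $x$ are the partial maps $T_x\pto T_{f(x)}$ given by
\[
f_{x,t}(h)=\frac{f(x+th)-f(x)}{t}\qquad(t\ne0),
\]
wherever $f(x+th)$ lies in the component of $f(x)$. On any given ball, they are defined and continuous once $|t|$ is small. Note that $f_{x,-t}(h)=-f_{x,t}(-h)$. We write $\uto$ for uniform convergence on bounded sets. A limit of rescalings in this sense is continuous and vanishes at $0$.

\begin{lemma}\label{lem:limits}
Let $t$ tend to $0$ along a fixed sequence or proper filter. If $f_{x,t}\uto F$ and $g_{f(x),t}\uto G$, then $(g\circ f)_{x,t}\uto G\circ F$. Likewise, limits of rescalings obey the other three rules in \eqref{eq:chain}: if the limits on the right exist, so does the limit on the left, and equality holds.
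\end{lemma}
\begin{proof}
On a given ball, $f_{x,t}$ and $F$ eventually take values in a fixed closed ball $B$, and $(g\circ f)_{x,t}=g_{f(x),t}\circ f_{x,t}$. Hence
\[
|(g\circ f)_{x,t}(h)-G(F(h))|\le\sup_B|g_{f(x),t}-G|+|G(f_{x,t}(h))-G(F(h))|.
\]
Both terms tend to zero uniformly, as $G$ is uniformly continuous on $B$. Pairing and cotupling are immediate. Iteration reduces to composition by Lemma~\ref{lem:local}.
\end{proof}

\begin{definition}
A \emph{tangent} of $f$ at $x$ is a map $F$ such that $f_{x,t_j}\uto F$ for some sequence $t_j\to0^+$. We call $f$ \emph{tempered} if it is continuous with open domain and, at each $x\in\dom f$, every sequence $t_j\to0^+$ has a subsequence along which the rescalings converge to a tangent.
\end{definition}

Differentiable maps with open domain are tempered. So are locally Lipschitz maps with open domain, by the Arzel\`a--Ascoli theorem. By Lemma~\ref{lem:limits} and successive passage to subsequences, tempered maps are closed under the four operations.

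\begin{lemma}\label{lem:modulus}
Let $f$ be tempered, $x\in\dom f$ and $R>0$. Then $\limsup_{t\to0}\sup_{|h|\le R}|f_{x,t}(h)|<\infty$, and
\[
\omega_R(\eta)=\limsup_{t\to0}\ \sup\bigl\{|f_{x,t}(h)-f_{x,t}(h')|:\ |h|,|h'|\le R,\ |h-h'|\le\eta\bigr\}
\]
tends to $0$ as $\eta\to0$.
\end{lemma}
\begin{proof}
By symmetry, it suffices to consider $t>0$. If the first assertion failed, there would be $t_j\to0^+$ along which the suprema tend to infinity. If the second failed, there would be $t_j\to0^+$ and $h_j-h_j'\to0$ in the ball with $|f_{x,t_j}(h_j)-f_{x,t_j}(h_j')|$ bounded away from zero. In neither case could a subsequence converge uniformly on the closed ball to a continuous map.
\end{proof}

\subsection{The filter derivative as a structure-preserving functor}
\begin{definition}
A \emph{scale filter} is a proper filter $\cF$ on $\ZZ$ that contains $\NN$ and satisfies $A+j\in\cF$ for all $A\in\cF$ and $j\in\ZZ$.

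Let $f$ be continuous with open domain, let $x\in\dom f$, and let $L:T_x\to T_{f(x)}$ be linear. Put
\[
e_k(f,x,L)=\sup_{|h|\le1}|f_{x,2^{-k}}(h)-Lh|,
\]
with value $\infty$ if the rescaling is not defined on the whole ball. We say that $L$ is the \emph{$\cF$-derivative} $D_\cF f(x)$ if $\{k:e_k(f,x,L)\le\eps\}\in\cF$ for all $\eps>0$. The class of tempered maps that have an $\cF$-derivative at every point of their domain is denoted by $\Diff_\cF$.
\end{definition}

A change of variable gives
\begin{equation}\label{eq:shift}
\sup_{|h|\le2^j}|f_{x,2^{-k}}(h)-Lh|=2^j\,e_{k-j}(f,x,L).
\end{equation}
By translation invariance, $D_\cF f(x)=L$ is therefore equivalent to $f_{x,2^{-k}}\uto L$ along $\cF$. In particular,
\begin{equation}\label{eq:quotient}
D_\cF f(x)\,v=\lim_{k\to\cF}2^k\bigl(f(x+2^{-k}v)-f(x)\bigr).
\end{equation}
The least scale filter is generated by the half-lines $\NN+j$, and its derivative is the Fr\'echet derivative. Every $\cF$-derivative thus agrees with the classical derivative at each point where the latter exists.

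\begin{theorem}\label{thm:model}
For every scale filter $\cF$, the pair $(\Diff_\cF,D_\cF)$ is a reliable extension of the CHAD-derivative.
\end{theorem}
\begin{proof}
It contains the differentiable maps with open domain, with their usual derivatives. Closure under the four operations and the chain rules follow from Lemma~\ref{lem:limits}. If $|u(t)-t|\le|t|/2$ near $0$, then $D_\cF u(0)\ge1/2$ by \eqref{eq:quotient}.
\end{proof}

The next lemma builds one scale filter from conditions on finitely many functions at a time.

\begin{lemma}\label{lem:filter}
Let $\mathcal R$ be a set of tempered maps $r$ between Euclidean spaces with $r(0)=0$. Suppose that each finite subset of $\mathcal R$ has a sequence $t_i\to0^+$ such that $r_{0,t_i}\uto0$ for all its members $r$. Then there is a scale filter $\cF$ with $D_\cF r(0)=0$ for all $r\in\mathcal R$.
\end{lemma}
\begin{proof}
Put $A(r,\eps)=\{k:e_k(r,0,0)\le\eps\}$. It suffices to show that the translates of $\NN$ and of the sets $A(r,\eps)$, for $r\in\mathcal R$ and $\eps>0$, have the finite intersection property. The filter they generate is then the required one.

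Finitely many of these sets involve finitely many $r$. Take a common sequence $t_i$ for them, and choose $k_i$ with $2^{-k_i}\le t_i<2^{1-k_i}$. Then $k_i\to\infty$ and, for each fixed $j\in\ZZ$,
\[
e_{k_i-j}(r,0,0)=2^{k_i-j}\sup_{|h|\le2^{j-k_i}}|r(h)|\le2^{1-j}\sup_{|h|\le2^j}|r_{0,t_i}(h)|\longrightarrow0.
\]
So $k_i$ belongs to all the chosen sets when $i$ is large.
\end{proof}

\section{Approximating the identity}\label{sec:approx}

Fix a tempered map $f=(f^1,\dots,f^m):\RR^n\pto\RR^m$ with $f(0)=0$, and abbreviate $f_{0,t}$ to $f_t$. Let $\cI_f$ be the smallest set of partial functions $\RR\pto\RR$ that contains the zero function, is closed under linear combinations, and contains
\begin{equation}\label{eq:generate}
t\longmapsto f^i\bigl(at+(u_1(t),\dots,u_n(t))\bigr)
\end{equation}
whenever $1\le i\le m$, $a\in\RR^n$ and $u_1,\dots,u_n\in\cI_f$. Its members are tempered and vanish at $0$. The point of the definition is that, if $f$ is assigned derivative zero at $0$, then the chain rules assign derivative zero to all of them.

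\begin{theorem}\label{thm:approx}
Suppose that the zero map is not a tangent of $f$ at $0$. Then, for every $\eps>0$, some $u\in\cI_f$ satisfies $|u(t)-t|\le\eps|t|$ near $0$.
\end{theorem}

The rest of this section proves the theorem. Smoothing a function and then differentiating it, in order to produce multiplication, is a device from \cite{dLK63}; see also \cite{LLPS93}. In our setting, the function $f_t$ varies with $t$, and one expression has to work at all small scales at once.

\subsection{The algebra of slopes}
Let $E$ be the algebra of real functions that are defined and bounded on a punctured neighbourhood of $0$, modulo those that tend to $0$. It is a commutative normed algebra with $\|b\|=\limsup_{t\to0}|b(t)|$. By Lemma~\ref{lem:modulus}, the \emph{slope} $u(t)/t$ of each $u\in\cI_f$ belongs to $E$. These slopes form a linear subspace. Let $N$ be its closure in $E$. We have to prove that $1\in N$.

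\begin{lemma}\label{lem:average}
Let $\rho:\RR^n\to\RR$ be smooth with compact support, let $1\le i\le m$, and put
\[
G_t(z)=\int f_t^i(a+z)\rho(a)\,da=\int f_t^i(h)\rho(h-z)\,dh.
\]
For every $y\in N^n$, the function $t\mapsto G_t(y(t))$ belongs to $N$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:modulus}, the formula $\Phi(y)(t)=f_t^i(y(t))$ gives a well-defined continuous map $\Phi:E^n\to E$. If $y$ is the tuple of slopes of $u_1,\dots,u_n\in\cI_f$, then $\Phi(a+y)$ is the slope of \eqref{eq:generate}. By continuity, $\Phi(a+y)\in N$ for all $a\in\RR^n$ and $y\in N^n$.

Partition the support of $\rho$ into finitely many non-empty Borel sets $Q_l$ of diameter at most $\eta$. Choose $a_l\in Q_l$ and put $c_l=\int_{Q_l}\rho$. For an $R$ that depends only on $y$ and $\rho$,
\[
\limsup_{t\to0}\Bigl|G_t(y(t))-\sum_lc_l\,f_t^i(a_l+y(t))\Bigr|\le\omega_R(\eta)\int|\rho|.
\]
The sum belongs to $N$, and the right-hand side tends to $0$ with $\eta$.
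\end{proof}

\subsection{Measurements are multipliers}
A \emph{measurement} is an element of $E$ of the form
\[
\varphi(t)=-\int f_t^i(h)\,\partial_j\rho(h)\,dh,
\]
where $1\le i\le m$, $1\le j\le n$, and $\rho$ is smooth with compact support.

\begin{lemma}\label{lem:multiplier}
Every measurement $\varphi$ satisfies $\varphi\in N$ and $\varphi N\subseteq N$.
\end{lemma}
\begin{proof}
For the first assertion, apply Lemma~\ref{lem:average} with $y=0$ and with $-\partial_j\rho$ in place of $\rho$.

For the second, form $G_t$ from $\rho$, so that $\varphi(t)=\partial_jG_t(0)$. Differentiating under the integral and using Lemma~\ref{lem:modulus}, we find that $\partial_j^2G_t$ is bounded on the unit ball, uniformly for small $|t|$. Let $\mathbf e_j$ be the $j$-th basis vector. Taylor's theorem gives a constant $C$ such that, for small $|t|$,
\[
|G_t(z\mathbf e_j)-G_t(0)-\varphi(t)z|\le Cz^2\qquad(-1\le z\le1).
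\]
Let $b\in N$, and substitute $z=s\,b(t)$ with $s>0$ small. We obtain
\[
\limsup_{t\to0}\Bigl|\frac{G_t(s\,b(t)\mathbf e_j)-G_t(0)}{s}-\varphi(t)b(t)\Bigr|\le Cs\|b\|^2.
\]
The quotient belongs to $N$ by Lemma~\ref{lem:average}. Letting $s\to0$ gives $\varphi b\in N$.
\end{proof}

\begin{lemma}\label{lem:detect}
If the zero map is not a tangent of $f$ at $0$, then there are measurements $\varphi_1,\dots,\varphi_r$ with $\liminf_{t\to0}\sum_{\nu\le r}\varphi_\nu(t)^2>0$.
\end{lemma}
\begin{proof}
Fix a smooth compactly supported $\rho_0$ with integral $1$. Put $\rho_{q,l}(h)=l^n\rho_0(l(h-q))$ for $q\in\RR^n$ and integers $l\ge1$. Enumerate as $\varphi_1,\varphi_2,\dots$ the measurements obtained from all $i$, all $j$, and all $\rho_{q,l}$ with $q\in\mathbb Q^n$.

Suppose that no initial segment of this list works. Choose $t_r$ with $0<|t_r|<1/r$ and $\sum_{\nu\le r}\varphi_\nu(t_r)^2<1/r$. Along a subsequence, the $t_r$ have constant sign and $f_{t_r}\uto g$, where $g$ or $h\mapsto-g(-h)$ is a tangent. Passing to the limit gives
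\[
\int g^i\,\partial_j\rho_{q,l}=0\qquad\text{for all $i,j,l$ and all $q\in\mathbb Q^n$}.
\]
The smooth function $q\mapsto\int g^i\rho_{q,l}$ thus has zero gradient on a dense set, and is constant. As $l\to\infty$, it converges pointwise to $g^i$. Hence $g$ is constant. Since $g(0)=0$, the zero map is a tangent, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Take the measurements of Lemma~\ref{lem:detect}, and put $\psi=\sum_\nu\varphi_\nu^2$. By Lemma~\ref{lem:multiplier}, $\psi\in N$ and $\psi N\subseteq N$. Thus $N$ contains every polynomial in $\psi$ without constant term. There are constants with $0<c\le\psi(t)\le C$ for all small $t\ne0$, and so
\[
1-(1-\psi/C)^k\in N,\qquad\|(1-\psi/C)^k\|\le(1-c/C)^k\longrightarrow0.
\]
As $N$ is closed, $1\in N$. Some $u\in\cI_f$ therefore has $\limsup_{t\to0}|u(t)/t-1|<\eps$.
\end{proof}

\part{The extent of iterative CHAD}\label{part:three}

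We now return to programs. Applied to the difference between a primitive and its declared linear approximation, Theorem~\ref{thm:approx} yields the dichotomy. Applied to the failure of a primitive to be additive, it determines which tempered functions can be given reliable rules at all. Section~\ref{sec:examples} shows how singular these functions can be.

\section{Correctness and its converse}\label{sec:main}

\subsection{The dichotomy}
\begin{theorem}\label{thm:main}
For a library of tempered primitives, the following are equivalent.
\begin{enumerate}[(1)]
\item There is a scale filter $\cF$ such that every primitive $f$ belongs to $\Diff_\cF$ and has rule $D_\cF f$.
\item There is a scale filter $\cF$ such that $dp(x)=D_\cF\sem p(x)$ for every program $p$ and every $x\in\dom\sem p$.
\item Whenever a program $p:\RR^n\pto\RR$ has $dp(x)v<0$, there are arbitrarily small $t>0$ with $p(x+tv)<p(x)$.
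\item There is a constant $C>0$ such that $|du(0)|\le C$ for every loop-free program $u:\RR\pto\RR$ with $|u(t)|\le|t|$ near $0$.
\item The library is reliable.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (1). Both $p\mapsto dp$ and $p\mapsto D_\cF\sem p$ obey \eqref{eq:chain}, the latter by Theorem~\ref{thm:model}, and they agree on primitives. This gives (2). By \eqref{eq:quotient}, condition (2) implies (3), and it implies (4) with $C=1$.

Let $u$ be a loop-free program with $du(0)=0$ and $|u(t)-t|\le\eps|t|$ near $0$. If $\eps\le1/4$, then $u(t)-t/2$ is positive for all small $t>0$ and has computed derivative $-1/2$ at $0$, contrary to (3). If $\eps<1/C$, then $(u(t)-t)/\eps$ violates (4). So each of (3) and (4) implies (5).

Assume (5). Let $g$ be a primitive and $x\in\dom g$, and let $\RR^m$ be the component containing $g(x)$. Let $\pi$ be the cotuple that is the identity on this component and sends the other components to $0\in\RR^m$. The \emph{residual}
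\[
r(h)=\pi(g(x+h))-g(x)-dg(x)h
\]
is a loop-free program, in which $g(x)$ and $dg(x)$ are constants. It is tempered, and it has $r(0)=0$ and $dr(0)=0$.

Given residuals $r_1,\dots,r_s$, form the loop-free program
\[
f(h_1,\dots,h_s)=(r_1(h_1),\dots,r_s(h_s)).
\]
It has $f(0)=0$ and $df(0)=0$. By induction on the definition of $\cI_f$, each member of $\cI_f$ is denoted by a loop-free program with computed derivative zero at $0$. Reliability and Theorem~\ref{thm:approx} now imply that the zero map is a tangent of $f$ at $0$. That is, the rescalings of $r_1,\dots,r_s$ tend to zero along a common sequence.

Lemma~\ref{lem:filter} gives a scale filter $\cF$ with $D_\cF r(0)=0$ for every residual $r$. By continuity of $g$, we have $e_k(r,0,0)=e_k(g,x,dg(x))$ for large $k$. Thus $D_\cF g(x)=dg(x)$, which is (1).
\end{proof}

\begin{corollary}\label{cor:extensional}
For a reliable library of tempered primitives, programs that denote the same function have the same computed derivative. Moreover, $dp(x)v$ equals the one-sided derivative of $\sem p$ at $x$ in the direction $v$ whenever that exists. If all these directional derivatives exist at $x$, then $\sem p$ is differentiable at $x$.
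\end{corollary}
\begin{proof}
The first two assertions follow from (2) and \eqref{eq:quotient}. Under the last hypothesis, $dp(x)$ is the only tangent of the tempered map $\sem p$ at $x$. The rescalings therefore converge to it.
\end{proof}

\subsection{Which functions have reliable rules?}
A more general transformation might carry extra data in its backward pass. To cover this, let $V$ be any real vector space. A \emph{rule with coefficients in $V$} assigns to $f$ and $x$ an arbitrary linear map
\[
T_{f(x)}^*\otimes V\longrightarrow T_x^*\otimes V.
\]
An affine map with linear part $A$ receives $A^{\mathsf T}\otimes\id_V$. Backward maps of programs are formed by the transposed chain rules. Reliability is defined as in Definition~\ref{def:reliable}, now asking for a non-zero backward map.

\begin{theorem}\label{thm:criterion}
Let $\cS$ be a set of tempered maps from Euclidean spaces to spaces. The following are equivalent.
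\begin{enumerate}[(1)]
\item Together with the affine maps, $\cS$ has reliable rules.
\item The same holds with coefficients in some vector space $V$.
\item For all $f_1,\dots,f_s\in\cS$ and $x_i\in\dom f_i$, there is one sequence $t_j\to0^+$ along which the rescalings of each $f_i$ at $x_i$ converge to a linear tangent.
\item $\cS\subseteq\Diff_\cF$ for some scale filter $\cF$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:main} gives (4)$\Rightarrow$(1), and $V=\RR$ gives (1)$\Rightarrow$(2). For $f\in\cS$ and $x\in\dom f$, consider the loop-free program
\[
\delta^{f,x}(h,h')=f(x+h+h')-f(x+h)-f(x+h')+f(x),
\]
where tags are removed by $\pi$ as before. It is tempered and vanishes at $0$. On each ball, for small $t$, its rescaling at $0$ is $f_{x,t}(h+h')-f_{x,t}(h)-f_{x,t}(h')$.

Assume (2), and let $B$ be the rule of $f$ at $x$. The backward map of $\delta^{f,x}$ at $0$ is
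\[
\alpha\longmapsto(B\alpha,B\alpha)-(B\alpha,0)-(0,B\alpha)=0.
\]
Let $\delta$ be the product of the programs $\delta^{f_i,x_i}$. Every member of $\cI_\delta$ is then denoted by a loop-free program with zero backward map at $0$. By reliability and Theorem~\ref{thm:approx}, $\delta_{0,t_j}\uto0$ for some $t_j\to0^+$. Along a subsequence, the rescalings of every $f_i$ at $x_i$ converge. Their limits are additive and continuous, hence linear. This proves (3).

Assume (3). Lemma~\ref{lem:filter} gives a scale filter $\cG$ with $D_\cG\delta^{f,x}(0)=0$ for all $f$ and $x$. Extend $\cG$ to an ultrafilter $\cU$. By Lemma~\ref{lem:modulus}, the limit
\[
L(h)=\lim_{k\to\cU}f_{x,2^{-k}}(h)
\]
exists, and $|L(h)-L(h')|\le\omega_R(\eta)$ when $|h|,|h'|\le R$ and $|h-h'|\le\eta$. So $L$ is continuous. Using a finite $\eta$-net of the ball, we get
\[
\lim_{k\to\cU}\ \sup_{|h|\le R}|f_{x,2^{-k}}(h)-L(h)|\le2\omega_R(\eta)
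\]
for every $\eta>0$. Hence $f_{x,2^{-k}}\uto L$ along $\cU$. By the choice of $\cG$, the map $L$ is additive, and therefore linear.

Now $\cF=\{A\subseteq\ZZ:A+j\in\cU\text{ for all }j\in\ZZ\}$ is a scale filter, and it does not depend on $f$ or $x$. By \eqref{eq:shift}, $e_{k-j}(f,x,L)\to0$ along $\cU$ for every $j$. This says that $D_\cF f(x)=L$, and proves (4).
\end{proof}

\subsection{The maximal semantics}
Call an extension \emph{tempered} if all its maps are. We order extensions by inclusion of the models, with agreement of the derivatives.

\begin{theorem}\label{thm:classification}
Every reliable tempered extension of the CHAD-derivative is contained in some $(\Diff_\cF,D_\cF)$. Moreover, $\Diff_\cF\subseteq\Diff_\cG$ if and only if $\cF\subseteq\cG$, and then $D_\cG$ extends $D_\cF$. Consequently, $\cF\mapsto(\Diff_\cF,D_\cF)$ is a bijection from the maximal scale filters to the maximal reliable tempered extensions. There are $2^{2^{\aleph_0}}$ of these.
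\end{theorem}
\begin{proof}
Let $(\cC,D)$ be a reliable tempered extension. Take as primitives the members of $\cC$ with Euclidean source, with rules $D$. By \eqref{eq:chain}, $dp=D\sem p$ for every program, so this library is reliable. Every member of $\cC$ is a cotuple of primitives. The first assertion thus follows from Theorem~\ref{thm:main}.

If $\cF\subseteq\cG$, then an $\cF$-derivative is a $\cG$-derivative. For the converse, fix a smooth $\beta:\RR\to[0,1]$ with support in $(1/2,1)$ and maximum $1$. For $A\subseteq\ZZ$, put
\[
f_A(t)=\sum_{k\ge0,\ k\notin A}2^{-k}\beta(2^kt).
\]
The terms have disjoint supports, so $f_A$ is Lipschitz, and it is smooth away from $0$. It vanishes for $t\le0$, so its only possible $\cF$-derivative at $0$ is $0$. For $k,j\ge0$, we have
\[
e_k(f_A,0,0)<2^{-j}\iff\{k,\dots,k+j\}\subseteq A.
\]
By translation invariance, $f_A\in\Diff_\cF$ if and only if $A\in\cF$. This proves the second assertion. The bijection follows from the first two assertions and Theorem~\ref{thm:model}.

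It remains to count. By Zorn's lemma, each scale filter lies in a maximal one. A non-principal ultrafilter $\cU$ on $\NN$ gives the scale filter
\[
\cF_\cU=\bigl\{A\subseteq\ZZ:\ \{i:i^2+j\in A\}\in\cU\text{ for all }j\in\ZZ\bigr\}.
\]
The integer intervals $B_i=(i^2-i,\,i^2+i]$ are disjoint, and $\bigcup_{i\in S}B_i\in\cF_\cU$ whenever $S\in\cU$. Distinct ultrafilters therefore give scale filters that have disjoint members, and so lie in no common scale filter. There are $2^{2^{\aleph_0}}$ non-principal ultrafilters on $\NN$ \cite{HS12}, and at most that many filters on $\ZZ$.
\end{proof}

In particular, there is no greatest reliable tempered extension. Two explicit primitives already exhibit the conflict.

\begin{example}
Let $\chi:\RR\to[0,1]$ be smooth with bounded derivative. Suppose that it is $0$ on arbitrarily long intervals tending to $+\infty$, and $1$ on others. Put
\[
f(t)=|t|\,\chi(\log_2(1/|t|)),\qquad f(0)=0,\qquad g(t)=|t|-f(t).
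\]
Both functions are Lipschitz and smooth away from $0$. Rescaling by $2^{-m}$, with $m$ running through the midpoints of the appropriate intervals, shows that each has the zero map as a tangent at $0$. By Lemma~\ref{lem:filter}, each belongs to some $\Diff_\cF$. Their sum is the absolute value, so by Example~\ref{ex:abs} no extension contains both.
\end{example}

\section{Examples and sharpness}\label{sec:examples}

\subsection{Singularities on an arbitrary null set}
A tempered map satisfies $|f(x+h)-f(x)|=O(|h|)$ at each point, by Lemma~\ref{lem:modulus}. Stepanov's theorem \cite[3.1.9]{Fed69} states that a function on an open subset of $\RR^n$ is differentiable at almost every point at which this bound holds. The singular set of a tempered primitive is therefore Lebesgue null. On the line, reliability places no further limit on its size.

\begin{theorem}\label{thm:null}
There is a scale filter $\cF$ such that, for every null set $Z\subseteq\RR$, the model $\Diff_\cF$ contains a Lipschitz function $f:\RR\to\RR$ that is differentiable at no point of $Z$.
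\end{theorem}
\begin{proof}
The Lipschitz functions $\RR\to\RR$ whose tangents are all linear satisfy condition (3) of Theorem~\ref{thm:criterion}, by passage to subsequences. They thus lie in a single $\Diff_\cF$. We construct one that is singular on $Z$.

Choose intervals $I_j$, with centres $a_j$ and lengths $l_j>0$, such that $\sum_jl_j<\infty$ and each point of $Z$ lies in infinitely many of them. Choose $j_1<j_2<\cdots$ with $\sum_{j\ge j_k}l_j\le\exp(-2^k)$. For $z=x+\mathrm iy$ with $y>0$, put
\[
R_k(z)=2\exp(2^k)\sum_{j_k\le j<j_{k+1}}\frac{\mathrm i\,l_j}{z-a_j+\mathrm i\,l_j},
\qquad
\Psi(z)=\sum_{k\ge1}2^{-k}\log(1+R_k(z)).
\]
The $j$-th fraction has real part $l_j(y+l_j)/|z-a_j+\mathrm il_j|^2$, and its derivative has modulus $l_j/|z-a_j+\mathrm il_j|^2$. Consequently,
\[
\re R_k>0,\qquad|R_k|\le2/y,\qquad y|R_k'|\le\re R_k,\qquad|R_k'|\le C_k
\]
for some constants $C_k$. Since $|\log(1+\zeta)|\le|\zeta|$ when $\re\zeta\ge0$, the series converges locally uniformly. So $\Psi$ is holomorphic on the upper half-plane, and
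\begin{equation}\label{eq:bloch}
|\im\Psi|\le\frac\pi2,\qquad
y|\Psi'(z)|\le\sum_{k\ge1}2^{-k}\min(1,C_ky)\longrightarrow0\quad(y\to0).
\end{equation}

Every term of $\Psi$ has non-negative real part and extends continuously to the real axis. If $x\in I_j$ and $j_k\le j<j_{k+1}$, then $\re R_k(x)\ge\exp(2^k)$, so the $k$-th term has real part at least $1$ at $x$. For $x\in Z$, this happens for infinitely many $k$. Hence
\begin{equation}\label{eq:infinity}
\re\Psi(x+\mathrm iy)\longrightarrow\infty\qquad(y\to0,\ x\in Z).
\end{equation}

Let $g=\exp(\mathrm i\Psi)$. By \eqref{eq:bloch}, $e^{-\pi/2}\le|g|\le e^{\pi/2}$, and
\[
\eta(t)=\sup\{y|g'(x+\mathrm iy)|:x\in\RR,\ 0<y\le t\}
\]
tends to $0$ with $t$. An antiderivative $H$ of $g$ is Lipschitz on the half-plane, and so extends to a Lipschitz function on its closure. Let $f$ be the restriction of $\re H$ to $\RR$.

Fix $x,h\in\RR$ and $t>0$. Integrate $g(z)-g(x+\mathrm it)$ along the polygonal path through $x$, $x+\mathrm it$, $x+th+\mathrm it$ and $x+th$. On its three segments, the modulus of the integrand is at most
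\[
\eta(t)\log(t/y),\qquad\eta(t)|h|,\qquad\eta(t)\bigl(|h|+\log(t/y)\bigr),
\]
respectively. As $\int_0^t\log(t/y)\,dy=t$, we obtain
\[
|f_{x,t}(h)-h\re g(x+\mathrm it)|\le\eta(t)\,(2+|h|+h^2).
\]
All tangents of $f$ are therefore linear. Moreover, if $f$ is differentiable at $x$, then $\re g(x+\mathrm it)$ converges as $t\to0^+$. But $\re g=|g|\cos(\re\Psi)$. For $x\in Z$, continuity and \eqref{eq:infinity} show that it takes values at least $e^{-\pi/2}$, and values at most $-e^{-\pi/2}$, for arbitrarily small $t$.
\end{proof}

\subsection{The failure can be only approximate}
Let $w$ be the function of the introduction. Let $\Lambda_\lambda$ be the library consisting of $w$ and the differentiable primitives with open domain. The rule of $w$ at $0$ is $\lambda$, and all other rules are the classical derivatives. The function $w$ is Lipschitz, since it is continuous and $|w'|\le2$ away from $0$.

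\begin{proposition}\label{prop:slow}
For every $\lambda\in\RR$, the derivative $dp(x)$ computed over $\Lambda_\lambda$ depends only on $\sem p$ and $x$, and it is the classical derivative whenever $\sem p$ is differentiable at $x$. The library is reliable if and only if $|\lambda|\le1$.
\end{proposition}
\begin{proof}
Write $s(t)=\sin\log\log(1/t)$. For $t>0$ and $h\ne0$, we have $w_{0,t}(h)=h\,s(t|h|)$. As $t\to0^+$, the difference $s(t|h|)-s(t)$ tends to $0$ uniformly on each annulus $\delta\le|h|\le R$, and it is always bounded by $2$. So $w_{0,t_j}\uto(h\mapsto qh)$ whenever $t_j\to0^+$ and $s(t_j)\to q$.

By Lemma~\ref{lem:limits} and induction on $p$, for each $x\in\dom\sem p$ there is a polynomial $P$ with matrix coefficients such that $dp(x)=P(\lambda)$ and
\[
\sem p_{x,t_j}\uto P(q)\qquad\text{whenever $t_j\to0^+$ and $s(t_j)\to q$}.
\]
Every $q\in[-1,1]$ occurs as such a limit. Hence $P$ is determined by $\sem p$ and $x$. If $\sem p$ is differentiable at $x$, then $P$ is constantly equal to its derivative.

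If $|\lambda|\le1$, then $w(t)-\lambda t$ has the zero map as a tangent at $0$. Lemma~\ref{lem:filter} gives condition (1) of Theorem~\ref{thm:main}. If $|\lambda|>1$, that condition fails by \eqref{eq:quotient}, since $|w(t)|\le|t|$.
\end{proof}

Thus $\Lambda_2$ is unreliable, although every program over it that denotes the identity has computed derivative $1$. One cannot take $\eps=0$ in the dichotomy. The functions denoted over $\Lambda_2$ also form a tempered extension that lies in no $(\Diff_\cF,D_\cF)$, so reliability is needed in Theorem~\ref{thm:classification}.

\subsection{Pointwise Lipschitz bounds do not suffice}
\begin{proposition}\label{prop:spikes}
There is a function $z:\RR\to\RR$, smooth away from $0$ and satisfying $|z(t)|\le2|t|$, that belongs to a reliable library and has no $\cF$-derivative at $0$ for any scale filter $\cF$.
\end{proposition}
\begin{proof}
Choose smooth functions $\beta_1,\beta_2,\dots:\RR\to[0,1]$ with maximum $1$ and pairwise disjoint supports in $(1/2,1)$. Choose a sequence $j(k)$ of positive integers that takes each value on arbitrarily long intervals of indices. Put
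\[
z(t)=\sum_{k\ge0}2^{-k}\beta_{j(k)}(2^kt),\qquad g_j(h)=\sum_{k\in\ZZ}2^{-k}\beta_j(2^kh).
\]
The function $z$ is smooth away from $0$ and satisfies the stated bound. It vanishes for $t\le0$, and $e_k(z,0,0)=1$ for all $k\ge0$. So it has no $\cF$-derivative at $0$.

Adjoin $z$ to the affine maps, with rule $0$ at the origin and its derivative elsewhere. For each $j$, let $k$ run through the midpoints of longer and longer intervals on which $j(k)=j$. Along this $j$-th sequence, $z_{0,2^{-k}}\uto g_j$. Observe that each $h\in\RR$ has $g_j(h)\ne0$ for at most one $j$.

By Lemma~\ref{lem:limits}, the rescalings of any program $p$ at any $x\in\dom\sem p$ converge along the $j$-th sequence, to a map $P_j$ say. We claim that, for each fixed $h$,
\[
P_j(h)=dp(x)h\qquad\text{for all but finitely many }j.
\]
This holds for the primitives by the observation above. For a composite, apply it to the inner map at $h$, and then to the outer map at the resulting fixed vector. Pairing and cotupling are immediate, and iteration is locally a composite.

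It follows that $du(0)$ is a limit of slopes $u(t)/t$ whenever $u:\RR\pto\RR$ is a program with $u(0)=0$. The library is therefore reliable, with $\eps=1/2$.
\end{proof}

\section{Discussion and related work}\label{sec:related}

The correctness theorem of \cite{LPV} is the implication (1)$\Rightarrow$(2) of Theorem~\ref{thm:main} for the least scale filter, and our proof of that implication is theirs. What we add is the family of larger models and, for tempered primitives, the converse. Corollary~\ref{cor:extensional} locates the boundary: the additional singularities come from oscillation across scales, and never from a kink.

The if-problem was analysed by Beck and Fischer \cite{BF94}, and its avoidance through partial tests is due to Abadi and Plotkin \cite{AP20}. Kakade and Lee \cite{KL18} and Bolte and Pauwels \cite[Theorem~1]{BP20} give the closest earlier negative results. They use exact identities satisfied by the rectifier to show that AD depends on the program representing a function. Proposition~\ref{prop:slow} shows that such identities need not exist for a general Lipschitz singularity. Theorem~\ref{thm:approx} takes their place, and applies to every tempered primitive.

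Most positive results for non-smooth AD change the specification. Lee, Yu, Rival and Yang \cite{LYRY20}, Mazza and Pagani \cite{MP21}, and Huot, Lew, Mansinghka and Staton \cite{HLMS23} prove correctness almost everywhere, and allow the computed derivative to depend on the program. Conservative fields \cite{BP21} and branch-extended AD \cite{HLM26} are set-valued, while lexicographic derivatives \cite{Nes05} depend on chosen directions. Our theorems are compatible with these results. Theorem~\ref{thm:open} does show that, in the presence of total tests and all smooth maps, such a specification cannot be a non-trivial container semantics on the denoted functions.

In analysis, Artstein-Avidan, K\"onig and Milman \cite{AKM10} study the chain rule as a functional equation for operators from $C^1$ functions to continuous functions. Maleva and Preiss \cite{MaP16} obtain a chain rule for Lipschitz maps by defining derivatives on suitable subspaces of directions. Derivatives along prescribed sets of increments are classical; see Bruckner, O'Malley and Thomson \cite{BOT84}. The $\cF$-derivative is a uniform, translation-invariant variant of that idea. We know of no earlier result deriving it from the chain rule.

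Several ingredients of the proofs are borrowed. Besides the smoothing argument of \cite{dLK63,LLPS93}, the curves in Theorem~\ref{thm:open} follow the standard construction of smooth curves through rapidly converging sequences \cite{KM97}. By Stone duality, maximal scale filters correspond to the minimal closed shift-invariant subsets of $\beta\NN\setminus\NN$, whose number is known \cite{HS12}. The function of Theorem~\ref{thm:null} is smooth in Zygmund's sense \cite{Zyg45}, and its construction uses classical tools of function theory. The new point there is that it can serve as a primitive for AD.

Some questions remain. We have not classified the unreliable extensions, nor the reliable libraries whose primitives are merely pointwise Lipschitz. The rules in Theorem~\ref{thm:null} are obtained from an ultrafilter, and we make no claim that they are computable. Finally, our positive results concern the first-order language of \cite{LPV}. The bad programs of Theorem~\ref{thm:main} are loop-free and first-order, so they persist in richer languages, but correctness for $D_\cF$ in the presence of function types and general recursion needs a separate argument.

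\end{document}
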